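# Multiobjective Query Optimization by Postponement

Claude

*Autonomous unpublished manuscript*

## Abstract

Papadimitriou and Yannakakis showed that the cost-delay Pareto curve of a given query tree can be approximated within a factor $1+\epsilon$, in time polynomial in the input size and $1/\epsilon$. In their model, executing operations and shipping results incur nonnegative costs and delays, and a site can run any number of operations at once. We give a simple, self-contained proof of this theorem by reducing it to the minimization of cost alone. If later operations are postponed at least as much as earlier ones, every input still arrives on time. At a small loss in delay, all operations can therefore be made to start at times from one short list. Once the starting time is regarded as part of a bid, a single exact cost minimization on the tree yields the whole approximate curve.

## 1 Introduction

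A problem with two objectives usually seems to call for more machinery than the same problem with one. Distributed query optimization is a good example. In a system such as Mariposa [SAP+], sites bid for the operations of a query, and each bid quotes a cost and a delay. For a given query tree, the cheapest plan is found by a one-line recurrence. The trade-off between cost and delay, on the other hand, may consist of exponentially many points. The main theorem of Papadimitriou and Yannakakis [PY, Theorem 7] says that this trade-off can nevertheless be approximated in fully polynomial time.

We know of two established ways to prove such a theorem. The first, used in [PY], is *scaling*. One designs a pseudopolynomial dynamic program, covers the range of delays by a geometric sequence of bounds, and solves a rounded copy of the instance for each bound. The error from rounding is then combined with the error from spacing the bounds. Scaling has also been applied to related problems in network design and task assignment [MRS+, KKRB, MMP].

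The second way is to *thin out* the dynamic program as it runs. One keeps only representative subplans, as Trummer and Koch do in a model that includes join ordering [TK], or only geometrically spaced table entries, as in [SVV]. One must then carry an approximation guarantee through the recursion, control its deterioration from level to level, and count what is kept.

In this paper we show that the recurrence for the cheapest plan (Lemma 1) is the only algorithm needed. We write down a short list of times, and show that every plan can be run on this list almost as fast as before (Lemma 2). Running the recurrence once, on pairs consisting of a bid and a time, gives the theorem in the full model of [PY], with any number of sites and any number of inputs per operation (Theorem 1). There is no pseudopolynomial algorithm, no geometric partition, no family of rounded instances, and no pruning. Error enters at one place, and is bounded without induction. The cost is not approximated at all, and the bound on the number of arithmetic operations does not depend on the magnitudes of the data.

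The ingredients are old; our contribution is the proof obtained by combining them. Lemma 1 is Bokhari's tree assignment algorithm [Bo], which he already applied to assignments over both space and time. Copying a network once for each moment of time goes back to Ford and Fulkerson [FF], and Fleischer and Skutella [FS] obtain approximation schemes for flows by keeping only polynomially many moments. Moving starting times onto a grid is common in scheduling (see, e.g., [ABC+]). The estimate in Lemma 2, that $n$ small losses add up to a small fraction of the largest item, is the familiar one behind scaling for the knapsack problem [IK].

Section 2 fixes the model. Section 3 treats cost alone, and Section 4 reduces the bicriterion problem to that case.

## 2 Background

### 2.1 Query Plans

An instance of the `bicriterion query plan problem` [PY] consists of a rooted query tree, a set $S$ of sites, and a nonempty list $B_i$ of bids for each node $i$. A bid $a$ offers to execute the node at site $s(a)$, with cost $c(a)$ and delay $d(a)$. Shipping the result of node $i$ from site $s$ to site $s'$ has cost $c(i,s,s')$ and delay $d(i,s,s')$; both are zero if $s=s'$. All these numbers are nonnegative rationals. A node may start once the results of its children have reached its site, and a site may run any number of nodes in parallel.

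It is convenient to put all the numbers on the edges. Add a new root above the old one, with a single bid, to mark the completion of the query. Number the nodes $1,\dots,n$ so that children precede their parents. We write an edge as $(i,j)$, where $i$ is the child; thus $i<j$, and the root is $n$. For $a\in B_i$ and $b\in B_j$ put

$$c_i(a,b)=c(a)+c(i,s(a),s(b)),\qquad d_i(a,b)=d(a)+d(i,s(a),s(b)).$$

On the edge into $n$ the shipping terms are omitted, unless the answer must be delivered to a specified site.

A *plan* $p$ selects a bid $p_i\in B_i$ for every node. Its *cost* $c(p)$ is the sum of $c_i(p_i,p_j)$ over all edges $(i,j)$. Call $d_i(p_i,p_j)$ the *length* of the edge $(i,j)$ under $p$. A *schedule* for $p$ is a vector of starting times $t_1,\dots,t_n\ge 0$ such that

$$t_j-t_i\ \ge\ d_i(p_i,p_j)\qquad\text{for every edge }(i,j). \tag{1}$$

The *earliest schedule* starts node $j$ at time $T_j$, the length of a longest path from a leaf up to $j$. The *delay* of the plan is $d(p)=T_n$. Adding up (1) along a longest path shows that $d(p)\le t_n$ for every schedule $t$ for $p$.

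### 2.2 Approximate Pareto Curves

A set of plans is an *$\epsilon$-Pareto curve* if, for every plan $p$, it contains a plan $p'$ with $c(p')\le(1+\epsilon)c(p)$ and $d(p')\le(1+\epsilon)d(p)$. Our set will in fact achieve $c(p')\le c(p)$; such sets are called *one-exact* in [HBR+]. Dominated members, if unwanted, can be discarded afterwards by pairwise comparison.

## 3 The Cheapest Plan Problem

Suppose first that only cost matters. We allow the tables $c_i(a,b)$ to be arbitrary, with nonnegative rational or infinite entries, and call this the `cheapest plan problem`.

**Lemma 1** *Let $M$ be the total number of bids. With $O(M^2)$ additions and comparisons one can find, for every bid $b$ of the root, a cheapest plan with $p_n=b$.*

**Proof.** Let $F(j,b)$ be the least total cost of the edges below node $j$, given that $j$ uses bid $b$. Once $b$ is fixed, the choices in the subtrees of different children are independent, so

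$$F(j,b)=\sum_{i\text{ child of }j}\ \min_{a\in B_i}\,\bigl(F(i,a)+c_i(a,b)\bigr),$$

where the empty sum is $0$. Evaluating this for $j=1,\dots,n$ examines each pair of bids at most once. The plans are read off by following the minimizers down from the root. □

## 4 All in Good Time

We now bring back the delays. Let $r=\lceil 1/\epsilon\rceil$, and let $X$ be the set of all entries $d_i(a,b)$ of the delay tables. Our list of starting times is

$$G=\Bigl\{\,k\cdot\frac{x}{rn}\ :\ x\in X,\ \ k=0,1,\dots,rn^2\Bigr\}.$$

**Lemma 2** *Every plan $p$ has a schedule $t$ with all its times in $G$ and with $t_n\le(1+\epsilon)d(p)$.*

**Proof.** Let $T$ be the earliest schedule for $p$, let $x$ be the largest edge length under $p$, and put $u=x/(rn)$. Note that $x\le d(p)$, and that $T_i\le(n-1)x$ for all $i$.

Postpone node $i$ by an amount between $(i-1)u$ and $iu$, chosen so that its new starting time $t_i$ is an integer multiple of $u$. (If $x=0$, all times are $0$ and stay so.) A parent has a larger number than its child, so it is postponed at least as much. Hence (1) still holds.

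No node is postponed by more than $nu=x/r$. Therefore $0\le t_i\le nx=rn^2u$, which gives $t_i\in G$. For the same reason, $t_n\le d(p)+x/r\le(1+\epsilon)d(p)$. □

Condition (1) involves only the two ends of an edge. If every bid names its starting time, we can therefore enforce the condition by charging an infinite cost for violating it.

**Algorithm P**

1. Form an instance of the `cheapest plan problem` on the same tree. Node $i$ has the set of bids $B_i\times G$, and edge $(i,j)$ has the cost table

$$\hat c_i\bigl((a,t),(b,t')\bigr)=\begin{cases}c_i(a,b)&\text{if } t'-t\ge d_i(a,b),\\ \infty&\text{otherwise.}\end{cases}$$

2. Using Lemma 1, find a cheapest plan of this instance for each bid of the root. Output those of finite cost, with the times erased.

**Theorem 1** *Given an instance of the* `bicriterion query plan problem` *as in Section 2.1 and a rational $\epsilon>0$, Algorithm P computes an $\epsilon$-Pareto curve in time polynomial in the input size and $1/\epsilon$. In fact, for every plan $p$ it outputs a plan $p'$ with $c(p')\le c(p)$ and $d(p')\le(1+\epsilon)d(p)$.*

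**Proof.** A plan of finite cost in the new instance is precisely an original plan together with a schedule for it with times in $G$. Its cost is that of the original plan.

Given $p$, take the schedule $t$ of Lemma 2. Then $(p,t)$ is a plan of the new instance with cost $c(p)$ and root bid $(p_n,t_n)$. For this root bid the algorithm therefore outputs a plan $p'$ with $c(p')\le c(p)$. Since $p'$ has a schedule that starts the root at $t_n$, we get $d(p')\le t_n\le(1+\epsilon)d(p)$.

If there are $m$ original bids, then $|X|\le m^2$ and $|G|\le m^2(rn^2+1)$. The new instance has $m|G|$ bids, so building and solving it takes $O(m^2|G|^2)$ arithmetic operations. Apart from the construction of $G$, every number computed is a difference of two members of $G$ or a sum of at most $2n$ input numbers. All numbers thus have polynomial length. □

This proves Theorem 7 of [PY]. Their Theorem 5, on the `Mariposa coordinator problem`, is the case of a path and a single site. The recurrence in [PY] also lets a result reach its destination through intermediate sites, paying the cost and delay of each hop. That reading of the model is covered as well.

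**Corollary 2** *The same guarantees can be achieved, in time polynomial in the input size and $1/\epsilon$, when results may be relayed through intermediate sites.*

**Proof.** Since costs and delays are nonnegative, it suffices to consider routes that repeat no site. For each node $i$ whose result is shipped, insert $|S|$ new nodes on the edge above $i$. Give each of them the shipping costs and delays of $i$, and a bid of zero cost and delay at every site. A plan for the enlarged tree describes a relayed plan with the same cost and delay. Every relayed plan without repeated sites on its routes arises in this way, because staying at a site is free. Apply Theorem 1 to the enlarged tree. □

## 5 Conclusion

For a given query tree, approximating the cost-delay trade-off reduces to one exact minimization of cost on the same tree. The two halves of the argument are independent: Lemma 1 does not mention delay or approximation, and Lemma 2 does not mention cost. We chose the list $G$ to make the proof short, and we do not claim that the resulting algorithm is faster than that of [PY]. As in that paper, the choice of the query tree and contention for sites lie outside the model.
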